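\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Ordinal Matroid Optimization in Constant Amortized Time per Non-dominated Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matroid problems with one sum objective and one ordinal objective with $K$ categories can be solved by $\bigo(r^{K-1})$ weighted matroid intersections, where $r$ is the rank. Every subproblem involves the entire ground set, and their number is polynomial only for constant $K$.

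We show that, once the elements are sorted, all $N$ non-dominated points can be computed in expected time $K^{\bigo(1)}(r\log r+N)$. For fixed $K$ this is optimal apart from the sorting. For arbitrary $K$ we also list the points deterministically, with delay $K^{\bigo(1)}\log^2 r$ and in polynomial space. The proofs combine a covering theorem for the non-dominated set with a hierarchy of small minors. In contrast, no output-polynomial oracle algorithm exists if a second ordinal objective is added.
\end{abstract}

\maketitle

\section{Introduction}

A minimum weight basis of a matroid can be found greedily, whereas two sum objectives already lead to NP-hard problems \citep{Ehrgott96}. The situation is more favorable if the second criterion is ordinal. Then every element belongs to one of $K$ ordered categories, such as the safety levels of the links of a network, and no exchange rate between the categories is given. Such objectives were studied for shortest paths by \citet{Schaefer20}, and were related to ordinary multi-objective problems by \citet{KSS23}.

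\citet{KSS21} consider one sum objective and one ordinal objective on a matroid with $m$ elements and rank $r$. They prove that this problem, called (MMPO), and two lexicographic variants are solvable in polynomial time for constant $K$. Their method for (MMPO) solves up to $\binom{r+K-1}{K-1}$ weighted matroid intersection problems and then discards the dominated outcomes. For $K=2$ there is a much faster swap algorithm by \citet{Gorski21}, which builds on \citet{GT84}. \citet{Fukuda25} extend the case of two categories to M$^\natural$-convex functions. They also treat a lexicographic variant with more categories, using valuated matroid intersection and no filtering. Finding one cheapest basis with a prescribed number of elements in each category is a classical problem, see \citet{BCG88} and \citet{FS89}.

In this paper we measure the running time in terms of the number $N$ of non-dominated points, as advocated by \citet{Boekler17}, and $K$ is part of the input. Our main result (Theorem~\ref{thm:main}) is an algorithm for (MMPO) that is always correct and has expected running time
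\[
 \bigo(m\log m)+K^{\bigo(1)}\,(r\log r+N).
\]
For fixed $K$, the whole non-dominated set thus costs as much as one run of the greedy algorithm plus a constant per point. For fixed $K\geq3$, a deterministic version replaces the $\bigo(r^{K-1})$ matroid intersections by $\bigo(m\log m+r^{K-1})$ elementary steps. Moreover, all three problems of \citet{KSS21} can be solved deterministically with delay $K^{\bigo(1)}\log^2r$ in polynomial space (Theorem~\ref{thm:delay}). An independence test counts as one step. For graphic and partition matroids the bounds are actual running times.

Two facts are responsible for the main result. First, the optimal values for all category counts within distance $s$ of a given one are preserved by a minor with $K^{\bigo(1)}s$ elements, which can be extracted from such a minor for distance $2s$ in linear expected time. Second, the non-dominated set is at least two-dimensional away from a single path. Hence, on average, a minor serves quadratically many points.

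Section~\ref{sec:prelim} fixes the notation and the model of computation. The structure of the non-dominated set is analyzed in Section~\ref{sec:structure}. Section~\ref{sec:minors} constructs the minors and derives the algorithms. Section~\ref{sec:lower} gives lower bounds, including one for two ordinal objectives, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroid Theory}

Let $\M$ be a matroid on a ground set $E$, with $m=|E|$, rank $r$ and closure operator $\cl$. We write $S+e$ and $S-e$ for adding and removing an element. A \emph{swap} passes from a basis $B$ to a basis $B-a+b$. All our minors arise by contracting a set $C$ and deleting a set $F$ such that some basis contains $C$ and avoids $F$. We use the following standard facts, see \citet{Oxley11} and \citet{Schrijver03}.

\begin{itemize}
\item[(M1)] The \emph{greedy basis} of a linear order of $E$ consists of the elements that are not spanned by their predecessors. Hence, if $a$ is transposed with its immediate successor $b$, the greedy basis is unchanged or $a$ is replaced by $b$.
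\item[(M2)] The minimum weight bases are the greedy bases of the orders by non-decreasing weight, and a given one is obtained by breaking ties in its favor. They are exactly the bases that no swap improves. Any two of them have the same multiset of weights and are joined by swaps through minimum weight bases.
\item[(M3)] For bases $A,B$ and $b\in B\setminus A$ there is $a\in A\setminus B$ such that $B-b+a$ and $A-a+b$ are bases \citep{Brualdi69}.
\item[(M4)] Let $P$ be the convex hull of the incidence vectors of the bases. If integer upper bounds are imposed on $x(S)\coloneqq\sum_{e\in S}x_e$ for sets $S$ that are pairwise disjoint or nested, then the remaining part of $P$ is the convex hull of the bases in it. This is a special case of the matroid intersection theorem of \citet{Edmonds70}.
\end{itemize}

\subsection{Multi-objective Optimization}

Every element has an integer weight $w(e)$ and a category $o(e)\in[K]\coloneqq\{1,\dots,K\}$, where smaller categories are better. We assume that $K,r\geq2$ for the input. Let $E_j$ be the set of elements of category $j$, and let $E_S\coloneqq\bigcup_{j\in S}E_j$. The \emph{counting vector} $c(B)$ has the components $c_j(B)\coloneqq|B\cap E_j|$. We denote by $U$ the set of counting vectors of bases and put
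\[
 f(u)\coloneqq\min\{w(B)\colon B\text{ is a basis},\ c(B)=u\},
\]
with $f(u)=\infty$ for $u\notin U$. A basis attaining this minimum is a \emph{cheapest basis for $u$}.

\paragraph{Ordinal Optimality}
Let $t_j(u)\coloneqq u_{j+1}+\dots+u_K$, and write $v\preceq u$ if $t_j(v)\leq t_j(u)$ for all $j<K$. For bases, $c(A)\preceq c(B)$ says that the sorted list of categories of $A$ is componentwise at most that of $B$. Problem (MMPO) asks for the non-dominated points $(f(u),u)$, where $u$ ranges over
\begin{equation}\tag{MMPO}
 Y\coloneqq\{u\in U\colon f(v)>f(u)\text{ for all }v\in U\setminus\{u\}\text{ with }v\preceq u\}.
\end{equation}
We set $N\coloneqq|Y|$.

\paragraph{Lexicographic Optimality}
Problem (MMPCmax) is obtained by replacing $v\preceq u$ with $v\geq_{\lex}u$. Problem (MMPCmin) is obtained by replacing it with $(v_K,\dots,v_1)\leq_{\lex}(u_K,\dots,u_1)$.

\paragraph{Distances}
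Distances and balls refer to the maximum norm $\|\cdot\|$. Let $\chi_i$ be the $i$-th unit vector. The \emph{neighbors} of $u$ are the vectors $u+\chi_i-\chi_j$ with $i\neq j$, and connectedness refers to this relation. A neighbor with $i<j$ is an \emph{upgrade} of $u$. The \emph{height} of $u\in U$ is
\[
 h(u)\coloneqq\sum_{j}j\,u_j=r+\sum_{j<K}t_j(u)\in[r,Kr].
\]
Every upgrade decreases the height by at least one.

\begin{example}\label{ex:large}
Take the direct sum of $r$ classes of $K$ parallel elements, where the $j$-th element of each class has category $j$ and weight $K-j$. Then $f(u)+h(u)=Kr$ on $U$, so that $Y=U$ and $N=\binom{r+K-1}{K-1}$. If all weights are zero instead, then $U$ is unchanged but $N=1$.
\end{example}

\subsection{Model of Computation}

We count the steps of a word RAM whose words can hold a weight or an address. The symbol $\Os$ hides a factor $K^{\bigo(1)}$ with an absolute exponent. The matroid is accessed as in the greedy algorithm: given a pointer to a previously constructed independent set $I$ and an element $e$, one step decides whether $I+e$ is independent and, if so, returns a pointer to it. This is an insertion-only version of the dynamic oracles of \citet{Blikstad23}. In particular, our bounds also limit the number of calls to an ordinary independence oracle.

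A minor is stored as the list of its elements, sorted by weight, together with $c(C)$, $w(C)$ and a pointer to its contracted set $C$. Contracted sets are linked lists with shared tails. When a minor is treated as an instance of its own, counting vectors and weights are tacitly translated by $c(C)$ and $w(C)$.

We need only two operations on a minor with $n$ elements: running the greedy algorithm for a given order, and forming a further minor. Both take $\bigo(n)$ steps. For graphic matroids this holds without an oracle, if minors are stored as graphs without isolated vertices and the linear time spanning forest algorithm of \citet{FW94} is applied to the positions in the order. For partition matroids it suffices to store the residual capacities of the non-empty classes.

\section{Structure of the Non-dominated Set}\label{sec:structure}

\subsection{Interrelation Between (MMPO) and Weighted Sum Problems}

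For a \emph{price vector} $\lambda\in\R^K$ let $w^\lambda(e)\coloneqq w(e)+\lambda_{o(e)}$. A basis is \emph{$\lambda$-optimal} if it minimizes $w^\lambda$. Such a basis is cheapest for its counting vector, and these counting vectors form the set
\[
 D(\lambda)\coloneqq\operatorname*{arg\,min}_{u\in U}\ \bigl(f(u)+\lambda^\top u\bigr).
\]
Let $\Lambda\coloneqq\{\lambda\colon\lambda_1<\dots<\lambda_K\}$. The structural statements of this subsection hold for real weights as well. They follow from classical results and extend the supportedness and connectedness proven by \citet{Gorski21} for $K=2$.

\begin{lem}\label{lem:support}
We have $U=\bigcup_{\lambda\in\R^K}D(\lambda)$ and $Y=\bigcup_{\lambda\in\Lambda}D(\lambda)$.
\end{lem}
\begin{proof}
Let $B$ be a cheapest basis for $u\in U$. By (M4), it minimizes $w^\top x$ over all $x\in P$ with $x(E_j)\leq u_j$ for $j\in[K]$. Optimal dual multipliers $\lambda$ of these constraints make $B$ $\lambda$-optimal.

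Since $\lambda^\top u=\lambda_1r+\sum_{j<K}(\lambda_{j+1}-\lambda_j)t_j(u)$, we have $D(\lambda)\subseteq Y$ for $\lambda\in\Lambda$. Conversely, let $u\in Y$. Consider the linear program over $P$ with the $K$ objectives $w^\top x$ and $x(E_{\{j+1,\dots,K\}})$, $j<K$. Suppose that $x\in P$ is at least as good as $B$ in all of them. By (M4), $x$ is a convex combination of bases $B'$ with $c(B')\preceq u$. Each satisfies $w(B')\geq f(u)$, with equality only if $c(B')=u$. Hence $x$ and $B$ have the same objective values, and $B$ is efficient for the linear program. Every efficient solution of a multi-objective linear program minimizes a weighted sum with strictly positive coefficients \citep{Isermann74}. We normalize the coefficient of $w$ to one and use the others as the differences $\lambda_{j+1}-\lambda_j$.
\end{proof}

\begin{lem}\label{lem:monotone}
Let $u\in D(\lambda)$ and $\mu\in\R^K$.
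\begin{itemize}
\item[(i)] If $\mu_j-\lambda_j$ is non-decreasing in $j$, then some $v\in D(\mu)$ satisfies $\|u-v\|\leq h(u)-h(v)$.
\item[(ii)] If $\mu_j-\lambda_j$ is non-increasing in $j$, then some $v\in D(\mu)$ satisfies $h(v)\geq h(u)$.
\end{itemize}
\end{lem}
\begin{proof}
By (M2) there is an order sorted by $w^\lambda$ whose greedy basis has counting vector $u$. Sort it by $w^\mu$, transposing an element $a$ with its successor $b$ only if $w^\mu(a)>w^\mu(b)$. No pair is transposed twice, so $w^\lambda(a)\leq w^\lambda(b)$ and thus $(\mu-\lambda)_{o(a)}>(\mu-\lambda)_{o(b)}$. By (M1), every change of the counting vector is an upgrade in case (i), and the reverse of an upgrade in case (ii).
\end{proof}

Let $u^*$ be the vector for which $u^*_1+\dots+u^*_j$ is the rank of $E_{[j]}$ for all $j$. By (M2),
\begin{equation}\label{eq:root}
 D(\lambda)=\{u^*\}\quad\text{if }\lambda_{j+1}-\lambda_j>\max_e w(e)-\min_e w(e)\text{ for all }j<K.
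\end{equation}
In particular, $u^*\in Y$.

\begin{lem}\label{lem:local}
Every $u\in Y\setminus\{u^*\}$ has an upgrade in $Y$, and hence $Y$ is connected. Whether a vector belongs to $Y$ can be decided in time $\Os(1)$ from the values of $f$ at this vector and its neighbors.
\end{lem}
\begin{proof}
Choose $\lambda\in\Lambda$ and a $\lambda$-optimal basis $B$ with $c(B)=u$. By \eqref{eq:root} there is a largest $t\geq1$ for which $B$ is $t\lambda$-optimal. By the swap criterion in (M2), some basis $B-a+b$ then satisfies $w^{t\lambda}(a)=w^{t\lambda}(b)$ and $\lambda_{o(b)}<\lambda_{o(a)}$. Its counting vector is an upgrade of $u$ in $D(t\lambda)\subseteq Y$.

The same criterion, applied to a cheapest basis, shows that $u\in U$ lies in $D(\lambda)$ if and only if
\[
 \lambda_j-\lambda_i\leq f(u+\chi_i-\chi_j)-f(u)\qquad\text{for all }i\neq j.
\]
Together with $\lambda_j-\lambda_{j+1}<0$ this is a system of difference constraints in $K$ variables. Its feasibility is decided by a negative cycle test, in which strict inequalities receive an infinitesimal negative length.
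\end{proof}

\subsection{Covering the Non-dominated Set}

Connectedness implies that $\bigo(1+N/s)$ balls of radius $s$ cover $Y$. This would lead to a running time of order $N\log r$. The logarithm is removed by the following stronger bound.

\begin{theorem}\label{thm:cover}
For every integer $s\geq2K^2$, the set $Y$ is covered by at most
\[
 1+\frac{Kr}{s}+\frac{3K^2N}{s^2}
\]
balls of radius $6s$ with centers in $Y$.
\end{theorem}
\begin{proof}
\emph{Generic weights.} Let $\eps\coloneqq1/(Kr)$. Replace $w(e)$ by $w(e)+\eps\,o(e)+\xi(e)$, where the numbers $\xi(e)\in(0,\eps/r)$ are chosen so that the new weights are linearly independent over $\mathbb Q$. For distinct $u,v\in U$ with $v\preceq u$ we have $1\leq h(u)-h(v)\leq Kr-1$. Hence the integer $f(v)-f(u)$ changes by an amount in $(-1,0)$, and $Y$ stays the same. We use the new weights in the rest of this proof.

Now $D(0)$ is a singleton, and for every $\lambda$
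\begin{equation}\label{eq:small}
 \|v-v'\|<K\quad\text{and}\quad|h(v)-h(v')|<K^2\qquad\text{for all }v,v'\in D(\lambda).
\end{equation}
To see this, let $A$ and $B$ be $\lambda$-optimal. By (M2), the elements of $A\setminus B$ and $B\setminus A$ can be matched into pairs $(a,b)$ with $w(a)-w(b)=\lambda^\top(\chi_{o(b)}-\chi_{o(a)})$. Any $K$ of the vectors $\chi_{o(b)}-\chi_{o(a)}$ are linearly dependent over $\mathbb Q$, which would give a rational dependence among the weights. So there are fewer than $K$ pairs, and \eqref{eq:small} follows.

\emph{Vectors near a path.} Let $\iota\coloneqq(1,2,\dots,K)$ and $\Sigma\coloneqq\bigcup_{t>0}D(t\iota)\subseteq Y$. Note that $u^*\in\Sigma$. Lemma~\ref{lem:monotone}(i) and \eqref{eq:small} give
\[
 \|v-v'\|\leq|h(v)-h(v')|+K^2+K\qquad\text{for all }v,v'\in\Sigma.
\]
Dividing the range of heights into intervals of length $s$, we cover $\Sigma$ by at most $1+Kr/s$ balls of radius $2s$ with centers in $\Sigma$. The concentric balls of radius $5s$ cover all vectors within distance $3s$ of $\Sigma$. We call the other vectors of $Y$ \emph{remote}.

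\emph{Remote vectors.} We claim that the ball of radius $3s$ around a remote vector $u$ contains at least $s^2/(3K^2)$ vectors of $Y$. This implies the theorem. Indeed, a maximal set of remote vectors with pairwise distances greater than $6s$ then has at most $3K^2N/s^2$ members, and the balls of radius $6s$ around them cover all remote vectors.

To prove the claim, we construct many disjoint paths from the vicinity of $u$ to $\Sigma$, each at almost constant height. Let $u\in D(\lambda)$ with $\lambda\in\Lambda$. Lemma~\ref{lem:monotone}(i) and \eqref{eq:root} yield $h(u)-h(u^*)\geq\|u-u^*\|>3s$. Fix $\eta\in\Z+\frac12$ with $h(u)-s-1<\eta<h(u)$, and define
\[
 G(\alpha,t)\coloneqq\min_{v\in U}\bigl(f(v)+\alpha\lambda^\top v+t\,(h(v)-\eta)\bigr),\qquad \alpha\in[0,1],\ t\in\R.
\]
The minimum is attained exactly on $D(\alpha\lambda+t\iota)$. As a function of $t$, $G$ is concave and piecewise linear, and none of its slopes is zero. By \eqref{eq:root} there is $T>0$, independent of $\alpha$, beyond which the slope is $h(u^*)-\eta<0$. By Lemma~\ref{lem:monotone}(ii), $D(\alpha\lambda)$ contains a vector of height at least $h(u)>\eta$, so the left derivative at $t=0$ is positive. Hence $G(\alpha,\cdot)$ has a unique maximizer $t(\alpha)$, and it lies in $[0,T]$. By uniqueness and compactness, $t(\alpha)$ is continuous in $\alpha$.

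Put $D_\alpha\coloneqq D(\alpha\lambda+t(\alpha)\iota)$ and $Z_\eta\coloneqq\bigcup_{\alpha\in[0,1]}D_\alpha$. The slope changes its sign at $t(\alpha)$, so $D_\alpha$ contains heights on both sides of $\eta$. By \eqref{eq:small},
\begin{equation}\label{eq:slice}
 |h(v)-\eta|<K^2\qquad\text{for all }v\in Z_\eta.
\end{equation}
Moreover, $t(0)>0$ because $D(0)$ is a singleton. Thus all the price vectors used lie in $\Lambda$, so that $Z_\eta\subseteq Y$ and $D_0\subseteq\Sigma$. Each $D_\alpha$ is connected by (M2), and $D_\beta\subseteq D_\alpha$ for all $\beta$ sufficiently close to $\alpha$. The component of $Z_\eta$ containing $D_\alpha$ is therefore locally constant in $\alpha$, and $Z_\eta$ is connected.

By Lemma~\ref{lem:monotone}(i) and \eqref{eq:slice}, some $v\in D_1$ satisfies
\[
 \|u-v\|\leq h(u)-h(v)<s+1+K^2\leq2s.
\]
A path in $Z_\eta$ from $v$ to $D_0$ contains a vector at each of the distances $2s+1,\dots,3s$ from $u$. Finally, take $\eta=h(u)-\frac12-3K^2k$ for all integers $0\leq k\leq s/(3K^2)$. These are more than $s/(3K^2)$ values, and their sets $Z_\eta$ are disjoint by \eqref{eq:slice}. This proves the claim.
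\end{proof}

\section{Matroid Minors for Ordinal Constraints}\label{sec:minors}

We now construct small minors that preserve $f$ on a ball. In the first two subsections, $\M$ is any matroid with $n$ elements that are given sorted by weight, and $U$ and $f$ refer to this matroid. Arithmetic operations on prices are counted as single steps for the moment. Their length is bounded in the proof of Theorem~\ref{thm:minor}.

\subsection{Price Adjustment}

The basic operation raises the prices of some categories until exactly $s$ elements have been exchanged. This is a problem with two colors, and its deterministic solution below is essentially the divide-and-conquer method of \citet{GT84}. We give a proof because we need control over ties, and a variant that runs in linear time.

\begin{lem}\label{lem:shift}
Let a $\lambda$-optimal basis $A$, a set $S\subseteq[K]$ and an integer $s\geq1$ be given, and suppose that some basis has at most $|A\cap E_S|-s$ elements in $E_S$. Then one can compute a number $0\leq\delta\leq\max w^\lambda-\min w^\lambda$ and a $(\lambda+\delta\sum_{j\in S}\chi_j)$-optimal basis that arises from $A$ by replacing $s$ elements of $E_S$ with $s$ elements outside $E_S$. This takes expected time $\Os(n)$, or deterministic time $\Os(n\log n)$.
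\end{lem}
\begin{proof}
Call the elements of $E_S$ red and the others green. By merging $K$ lists, compute an order $\sigma_0$ sorted by $w^\lambda$ with ties broken in favor of $A$. An \emph{interleaving} is an order $\sigma$ that agrees with $\sigma_0$ on the red elements and on the green elements. Let $B_\sigma$ be its greedy basis, so that $B_{\sigma_0}=A$. Let $\sigma_{\mathrm r}$ and $\sigma_{\mathrm g}$ be the interleavings that list all red and all green elements first, respectively.

\emph{Couples.} For a red $a$ and a green $b$, let $Q$ consist of the red elements before $a$ and the green elements before $b$. We call $(a,b)$ a \emph{couple} if $a\in\cl(Q+b)\setminus\cl(Q)$. By the exchange property of the closure, this is equivalent to $b\in\cl(Q+a)\setminus\cl(Q)$. If the green elements are added one by one to the red predecessors of $a$, then $a$ becomes spanned at most once. The same holds with the colors reversed. Thus every element is in at most one couple, and (M1) gives:
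\begin{itemize}
\item[($*$)] From each couple, $B_\sigma$ contains exactly the element that comes first in $\sigma$. Whether an uncoupled element belongs to $B_\sigma$ does not depend on $\sigma$.
\end{itemize}

Suppose that $\sigma'$ is obtained from $\sigma$ by repeatedly transposing a red element with a green immediate successor. Let $\M[\sigma,\sigma']$ be the minor in which $B_\sigma\cap B_{\sigma'}$ is contracted and everything outside $B_\sigma\cup B_{\sigma'}$ is deleted. By ($*$), its ground set is the union of the couples that are transposed on the way. These are also the couples of the minor. Indeed, by ($*$) every intermediate greedy basis lies between $B_\sigma\cap B_{\sigma'}$ and $B_\sigma\cup B_{\sigma'}$, so its trace on the minor is the greedy basis of the induced order. This trace changes when a couple $(a,b)$ is transposed, and ($*$) for the minor shows that $(a,b)$ is a couple there.

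\emph{Reduction to a selection problem.} The minor $\M_0\coloneqq\M[\sigma_0,\sigma_{\mathrm g}]$ consists of the couples whose red element is in $A$. There are at least $s$ of them, since no basis has fewer red elements than $B_{\sigma_{\mathrm g}}$. For a green $b$ let $p(b)\coloneqq0$ if $b\in A$, and let $p(b)\geq1$ be its position in $\sigma_0$ otherwise. The \emph{key} of a red-green pair $(a,b)$ is $(w^\lambda(b)-w^\lambda(a),\,p(b))$, and keys are compared lexicographically. The couples of $\M_0$ have distinct keys greater than $(0,0)$. All other couples have keys at most $(0,0)$.

For $\kappa=(\delta,\bar p)$ define $\sigma_\kappa$ as follows. Increase the red values of $w^\lambda$ by $\delta$ and merge the two colors. Within a tie, list the green elements with $p(b)\leq\bar p$, then the red elements, and then the other green elements. This is an interleaving, because $p$ is non-decreasing along green elements of equal $w^\lambda$. In $\sigma_\kappa$, a green $b$ precedes a red $a$ exactly if their key is at most $\kappa$. By ($*$) and (M2), $B_{\sigma_\kappa}$ is the required basis if $\kappa$ is the $s$-th smallest key of a couple of $\M_0$.

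\emph{Selection.} If all elements of a matroid $\M'$ are coupled, then any interleaving $\sigma$ splits it in linear time into $\M'[\sigma_{\mathrm r},\sigma]$ and $\M'[\sigma,\sigma_{\mathrm g}]$. The first part consists of the couples whose green element comes first in $\sigma$, and the second of all other couples. Placing all red elements in the middle of the green ones halves the number of couples. By recursion we obtain all couples of $\M_0$ in time $\bigo(n\log n)$, and we sort their keys.

Alternatively, choose a green element $b$ uniformly at random. Two splits, with all red elements directly before and directly after $b$, isolate its couple and reveal its key $\kappa$. A split by $\sigma_\kappa$ separates the keys up to $\kappa$ from the larger ones. Unless $\kappa$ is the key we seek, we continue in the part that contains it. This is the selection algorithm of \citet{Hoare61}, with a uniform pivot and linear time per round, and it takes expected time $\bigo(n)$.
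\end{proof}

Repeating this operation steers the counting vector toward a target. The rule of raising prices above a gap in the sorted surpluses, with a quadratic potential, is borrowed from market equilibrium algorithms, see \citet{DM15}.

\begin{lem}\label{lem:steer}
Let $z\in U$ and let $s\geq1$ be an integer. One greedy run and at most $(n/s)^2$ applications of Lemma~\ref{lem:shift} yield prices $\mu$ and a $\mu$-optimal basis $A$ with $\|c(A)-z\|<3Ks$.
\end{lem}
\begin{proof}
Start with zero prices, and let $x\coloneqq c(A)-z$ for the current basis $A$. The components of $x$ sum to zero. Sort them. If all gaps between consecutive values are smaller than $3s$, then $\|x\|<3Ks$ and we stop.

Otherwise, let $S$ be the set of indices above a gap of size at least $3s$. Either all components in $S$ are at least $s$, or all other components are below $-2s$. In both cases $\sum_{j\in S}x_j\geq s$. Since $z\in U$, Lemma~\ref{lem:shift} applies. It changes $x$ by $s$ unit transfers, each from some $j\in S$ to some $k\notin S$. Before each transfer we have $x_j-x_k\geq3s-2(s-1)=s+2$, so the transfer decreases $\sum_ix_i^2$ by $2(x_j-x_k-1)>2s$. This sum is initially at most $2n^2$, and each application decreases it by more than $2s^2$.
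\end{proof}

\subsection{Exact Minors}

The next lemma identifies elements that may be deleted or contracted. It is a form of the gross substitutes property of matroids, cf.\ \citet{Murota03}.

\begin{lem}\label{lem:contain}
Let $A$ be $\mu$-optimal, let $v\in U$ and let $i\in[K]$.
\begin{itemize}
\item[(i)] If $c_j(A)<v_j$ for all $j\neq i$, then some cheapest basis $B$ for $v$ satisfies $B\cap E_i\subseteq A$.
\item[(ii)] If $c_j(A)>v_j$ for all $j\neq i$, then some cheapest basis $B$ for $v$ satisfies $A\cap E_i\subseteq B$.
\end{itemize}
\end{lem}
\begin{proof}
Part (ii) is part (i) for the dual matroid with weights $-w$, so we prove (i). By Lemma~\ref{lem:support} there is $\lambda$ with $v\in D(\lambda)$. Let $J$ be the set of indices at which $\gamma\coloneqq\mu-\lambda$ is minimal.

Let $B$ be any $\lambda$-optimal basis, let $b\in(B\setminus A)\cap E_J$, and choose $a$ by (M3). The differences $w^\lambda(a)-w^\lambda(b)$ and $w^\mu(b)-w^\mu(a)$ are non-negative, and their sum is $\gamma_{o(b)}-\gamma_{o(a)}\leq0$. Hence $a\in E_J$, and $B-b+a$ is again $\lambda$-optimal. We say that $b$ is \emph{exchanged}. Each exchange decreases $|B\setminus A|$ and preserves $|B\cap E_J|$.

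Starting from a cheapest basis for $v$ and exchanging as long as possible, we find that $\sum_{j\in J}v_j\leq\sum_{j\in J}c_j(A)$. By the hypothesis, this forces $i\in J$.

Now let $B$ be a cheapest basis for $v$ with $|B\setminus A|$ minimal. Suppose that $B\setminus A$ has an element of category $i$, and exchange it. The counting vector becomes $v-\chi_i+\chi_j$ for some $j\in J$. If $j\neq i$, then the current basis has more elements of category $j$ than $A$. We exchange one that is not in $A$, and the counting vector is again of the same form. Since $|B\setminus A|$ decreases, we eventually reach $j=i$. This gives a cheapest basis for $v$ that is closer to $A$, a contradiction.
\end{proof}

A minor, with contracted set $C$ and deleted set $F$, is \emph{exact} on a set of vectors if every $v\in U$ in this set has a cheapest basis that contains $C$ and avoids $F$. The minor then determines $f$ on this set, including its infinite values.

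\begin{theorem}\label{thm:minor}
Let $u\in U$, and let $s\geq2$ be an integer with $n\leq16K^3s$. A minor with at most $8K^3s$ elements that is exact on the ball of radius $s$ around $u$ can be computed in expected time $\Os(s)$, or in deterministic time $\Os(s\log s)$.
\end{theorem}
\begin{proof}
Let $q\coloneqq(3K+1)s$. For $i=1,\dots,K$ we perform a deletion round and then a contraction round. Each round replaces the current matroid by a minor that is exact on the ball. In particular, $u$ remains feasible. Below, $E_i$ refers to the current matroid, and $v\in U$ is any vector with $\|v-u\|\leq s$.

\emph{Deletion round.} To make our target feasible, we temporarily add $q$ pairs of parallel elements for every $j\neq i$, as direct summands. Each pair has a \emph{cheap} element of weight $0$ and category $j$, and an \emph{expensive} element of weight $1+\sum_e|w(e)|$ and category $i$. Let $d^0$ and $d^1$ be the counting vectors of all cheap and of all expensive elements. In the enlarged matroid, the cheapest bases for $v+d^0$ are exactly the old cheapest bases for $v$ extended by all cheap elements.

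The vector $z\coloneqq u+d^1$ is feasible in the enlarged matroid. Lemma~\ref{lem:steer} gives a basis $A$, independent of $v$, with
\[
 c_j(A)<u_j+3Ks=u_j-s+q\leq v_j+d^0_j\qquad\text{for all }j\neq i.
\]
By Lemma~\ref{lem:contain}(i), deleting $E_i\setminus A$ is exact on the ball. At most $c_i(A)<u_i+(K-1)q+3Ks<u_i+Kq$ elements of $E_i$ remain.

\emph{Contraction round.} We repeat the construction, but now the cheap element of a pair has category $i$ and the expensive one has category $j$. Steering to $z\coloneqq u+d^1$ gives a basis $A$ with
\[
 c_j(A)>u_j+q-3Ks=u_j+s\geq v_j+d^0_j\qquad\text{for all }j\neq i.
\]
By Lemma~\ref{lem:contain}(ii), contracting $A\cap E_i$ is exact on the ball. This set has at least $c_i(A)-(K-1)q>u_i-Kq$ elements.

After both rounds fewer than $2Kq$ elements of category $i$ are left. The final minor thus has fewer than $2K^2q\leq8K^3s$ elements. Every enlarged matroid has $\bigo(K^3s)$ elements, so each of the $2K$ rounds applies Lemma~\ref{lem:shift} $\bigo(K^6)$ times. Each application at most doubles the range of $w^\lambda$, and each round starts from zero prices. Hence all numbers occupy $\Os(1)$ words, and the time bounds follow.
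\end{proof}

\subsection{Algorithmic Consequences}

We return to the input matroid. First we sort $E$ by weight and keep from each category only the greedy basis $G_j$ of the restriction to $E_j$. The resulting \emph{top minor} has at most $Kr$ elements and is exact everywhere. Indeed, if a basis $B$ contains $e\in E_j\setminus G_j$, then $e$ is spanned by elements of $G_j$ that are not heavier, and one of them can replace $e$ in $B$. This preprocessing takes time $\bigo(m\log m)$ and $m$ independence tests.

Below the top minor we use levels $\ell=L,\dots,0$ with radii $s_\ell\coloneqq2^{\ell+2}$, where $L\coloneqq\lceil\log_2r\rceil$. Hierarchies of contractions and deletions were used by \citet{Eppstein94} for spanning trees under weight updates that are known in advance. Here Theorem~\ref{thm:minor} takes the place of this knowledge.

An \emph{$\ell$-minor at $u\in U$} is a minor with at most $8K^3s_\ell$ elements that is exact on the ball of radius $s_\ell$ around $u$. Theorem~\ref{thm:minor} produces an $L$-minor at $u$ from the top minor. Since $s_\ell+2^{\ell+1}\leq s_{\ell+1}=2s_\ell$, it also produces an $\ell$-minor at $u$ from any $(\ell+1)$-minor at a vector $u'$ with
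\begin{equation}\label{eq:nest}
 \|u-u'\|\leq2^{\ell+1}.
\end{equation}
A $0$-minor at $u$ has $\bigo(K^3)$ elements. It gives any value $f(v)$ with $\|v-u\|\leq4$ in time $\Os(1)$, by weighted intersection with a partition matroid as in \citet{KSS21}.

Nearby vectors share their minors by means of randomly shifted dyadic grids, a standard device in geometric algorithms \citep{Arora98}. Choose $\zeta\in\{0,\dots,2^L-1\}^K$ uniformly at random. For $\ell\leq L$, two vectors lie in the same \emph{$\ell$-cell} if the componentwise values $\lfloor(u+\zeta)/2^\ell\rfloor$ agree for them. There is a single $(L+1)$-cell. In Algorithm~\ref{alg:main}, marked vectors and cells with a stored minor are kept in hash tables.

\begin{algorithm}
\DontPrintSemicolon
\caption{Local Minors for Ordinal Constraints}\label{alg:main}
\KwIn{Matroid $\M$, weights $w$, categories $o$}
\KwOut{The points $(f(u),u)$ for $u\in Y$}
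Choose $\zeta$, store the top minor with the $(L+1)$-cell, and mark $u^*$\;
\While{there is a marked vector $u$ that has not been processed}{
 Find the smallest $k$ such that the $k$-cell of $u$ has a stored minor\;
 \For{$\ell=k-1,\dots,0$}{
  Compute an $\ell$-minor at $u$ from the minor of the $(\ell+1)$-cell of $u$, and store it with the $\ell$-cell of $u$\;
 }
 Using the $0$-minor, output $(f(u),u)$ and mark all neighbors of $u$ that belong to $Y$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} computes the non-dominated set of (MMPO) in expected time
\[
 \bigo(m\log m)+K^{\bigo(1)}\,(r\log r+N).
\]
For fixed $K$, a deterministic variant takes time $\bigo(m\log m+r\log^2r+N)$.
\end{theorem}
\begin{proof}
For $\ell<L$, two vectors in the same $(\ell+1)$-cell satisfy \eqref{eq:nest}, so all minors are computed correctly. The $0$-cell of $u$ is $\{u\}$, and by Lemma~\ref{lem:local} its minor identifies the neighbors of $u$ in $Y$ in time $\Os(1)$. As $Y$ is connected, exactly the vectors of $Y$ are processed.

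Let $n_\ell$ be the number of $\ell$-cells that meet $Y$. One minor is computed for each of them. We search for $k$ from below, so every unsuccessful look-up can be charged to a new minor. Given $\zeta$, the expected time after the preprocessing is therefore $\Os(\sum_{\ell=0}^L2^\ell n_\ell)$.

Fix $\ell\leq L$ and let $s\coloneqq\lfloor2^\ell/(12K)\rfloor$. In each coordinate, a ball of radius $6s$ with an integer center spans $12s$ gaps between consecutive integers. Each gap is a cell boundary with probability $2^{-\ell}$. The coordinates of $\zeta$ are independent, so the expected number of $\ell$-cells meeting the ball is at most
\[
 \bigl(1+12s\,2^{-\ell}\bigr)^K\leq(1+1/K)^K<3.
\]
If $s\geq2K^2$, then Theorem~\ref{thm:cover} and $2^\ell\leq2r$ give
\begin{equation}\label{eq:cells}
 \mathbb E[n_\ell]=\Os\bigl(r\,2^{-\ell}+N\,4^{-\ell}\bigr).
\end{equation}
If $s<2K^2$, then $2^\ell=\bigo(K^3)$, and \eqref{eq:cells} follows from $n_\ell\leq N$. Consequently,
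\[
 \sum_{\ell=0}^L2^\ell\,\mathbb E[n_\ell]=\Os\Bigl(\sum_{\ell=0}^L\bigl(r+N2^{-\ell}\bigr)\Bigr)=\Os(r\log r+N).
\]

For fixed $K$ take $\zeta=0$. Each of the above balls meets at most $2^K$ cells, so \eqref{eq:cells} holds for $n_\ell$ itself. Replace the hash tables by directly addressed arrays of polynomial size, which need not be initialized \citep[Exercise~2.12]{AHU74}. With the deterministic version of Theorem~\ref{thm:minor}, the time after the preprocessing is $\bigo(\sum_{\ell=0}^L(\ell+1)(r+N2^{-\ell}))=\bigo(r\log^2r+N)$.
\end{proof}

\begin{cor}
For fixed $K\geq3$, problem (MMPO) can be solved deterministically in time $\bigo(m\log m+r^{K-1})$.
\end{cor}
\begin{proof}
We have $N\leq\binom{r+K-1}{K-1}$ and $r\log^2r=\bigo(r^{K-1})$.
\end{proof}

\begin{rem}
Along with $f(u)$, the algorithm finds a cheapest basis of the $0$-minor. Linked to the list of contracted elements, it represents an efficient basis at no extra cost. Writing this basis out takes time $\bigo(r)$.
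\end{rem}

Algorithm~\ref{alg:main} stores all of $Y$, which can be exponentially large by Example~\ref{ex:large}. This is avoided by keeping only one minor per level and using reverse search \citep{AF96}. The same approach covers the lexicographic problems. For these we use that $f$ is M-convex, as an aggregation of a linear function on the bases of a matroid \citep[Chapter~6]{Murota03}. This means that for $u,v\in U$ and every $l$ with $v_l>u_l$ there is $j$ with $v_j<u_j$ and
\begin{equation}\label{eq:mconvex}
 f(u)+f(v)\geq f(u+\chi_l-\chi_j)+f(v-\chi_l+\chi_j).
\end{equation}

\begin{theorem}\label{thm:delay}
The non-dominated points of each of the problems (MMPO), (MMPCmax) and (MMPCmin) can be listed deterministically and without repetition with delay $K^{\bigo(1)}\log^2r$. The preprocessing takes time $\bigo(m\log m)+K^{\bigo(1)}r\log^2r$, and the space is $\bigo(m)+K^{\bigo(1)}r$.
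\end{theorem}
\begin{proof}
For each problem we arrange the non-dominated vectors in a rooted tree of depth at most $Kr$ whose edges join neighbors. During a depth-first traversal, the children of a vector will be computable in time $\Os(1)$ from a $0$-minor at this vector.

\emph{The tree for (MMPO).} The root is $u^*$. The parent of any other $u\in Y$ is its first upgrade in $Y$, for a fixed order of the index pairs. It exists by Lemma~\ref{lem:local} and has smaller height. The children of $u$ are determined by $\Os(1)$ values of $f$ within distance $3$ of $u$.

\emph{The tree for (MMPCmax).} Let $g(u)\coloneqq f(u)-\sum_j\eps^ju_j$ for a sufficiently small $\eps>0$. Comparing values of $g$ amounts to comparing $(f(u),-u)$ lexicographically. The function $g$ is injective on $U$ and satisfies \eqref{eq:mconvex}. A vector $u\in U$ is non-dominated if and only if $g(v)>g(u)$ for all $v>_{\lex}u$. The root is the minimizer of $g$, found by the greedy algorithm with ties broken in favor of better categories.

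We use subproblems of the kind in Algorithm~3 of \citet{KSS21}. A node consists of a vector $u$, an index $k$ and a bound $\tau$. Its \emph{region} is
\[
 R\coloneqq\{v\in U\colon v_j=u_j\text{ for }j<k,\ v_k\geq u_k\},
\]
except that the root has $R=U$, $k=1$ and $\tau=\infty$. We maintain three invariants: $u$ minimizes $g$ on $R$; $\tau$ is the minimum of $g$ over the vectors lexicographically above all of $R$; and $g(u)<\tau$. Thus $u$ is non-dominated, and it dominates the lexicographically smaller vectors of $R$. The larger ones are partitioned, in lexicographically decreasing order, into the sets
\[
 R_l\coloneqq\{v\in U\colon v_j=u_j\text{ for }j<l,\ v_l>u_l\},\qquad l=k,\dots,K-1.
\]
Let $R_l\neq\emptyset$, let $v$ minimize $g$ on $R_l$, and apply \eqref{eq:mconvex} to $g$. Then $j>l$ and $v-\chi_l+\chi_j\in R$. Hence $g(u+\chi_l-\chi_j)\leq g(v)$, which means that $v=u+\chi_l-\chi_j$. So we find $v$, or see that $R_l$ is empty, by inspecting the upgrades of $u$.

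We process $l=k,\dots,K-1$ in this order, skipping empty sets. If $g(v)>\tau$, then all of $R_l$ is dominated. Otherwise we create the child $(v,l,\tau)$, whose region is $R_l$, and afterwards set $\tau\coloneqq g(v)$. This preserves the invariants and reaches every non-dominated vector exactly once. Children are upgrades, so the depth is at most $Kr$.

For (MMPCmin), we use the same construction after the map $u\mapsto(-u_K,\dots,-u_1)$, which preserves \eqref{eq:mconvex} and upgrades. The root is found by the same greedy rule.

\emph{The traversal.} Let $u^0,u^1,\dots$ be the depth-first walk through the tree. At time $t$ we recompute the $\ell$-minor at $u^t$ for all $\ell\leq L$ such that $2^\ell$ divides $t$, from the highest such level downward. The current $(\ell+1)$-minor is at most $2^{\ell+1}$ moves old, so \eqref{eq:nest} holds. Any $T$ consecutive moves take time
\[
 \Os\Bigl(\sum_{\ell=0}^L\bigl(T2^{-\ell}+1\bigr)\,2^\ell(\ell+1)\Bigr)=\Os(T\log^2r+r\log r).
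\]
The minors and the search stack occupy $\Os(r)$ words.

Discovering $r$ new nodes, or finishing the traversal, takes at most $r$ moves down and $r+Kr$ moves up. Every batch of $r$ points is therefore found within $\Delta=\Os(r\log^2r)$ steps. We compute the first batch during the preprocessing. While each further batch is computed, we output one point of the previous batch every $\lceil\Delta/r\rceil$ steps, and we output its remaining points when the computation ends.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The following bounds hold for algorithms that may test arbitrary sets for independence.

\subsection{Problems with One Ordinal Objective Function}

Writing the output takes $N$ steps. Together with the next theorem, this shows that for fixed $K$ only the initial sorting separates Theorem~\ref{thm:main} from the best possible bound in terms of $m$, $r$ and $N$.

\begin{theorem}
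Let $m\geq2r$. Every randomized algorithm that always solves (MMPO) correctly needs $\Omega(m+r\log r)$ independence tests in expectation on some instance with $K=2$ and $N=r+1$.
\end{theorem}
\begin{proof}
For $i,j\in[r]$, let $a_i$ have category $2$ and weight $r-i$, and let $b_j$ have category $1$ and weight $r(j+1)$. For a permutation $\pi$, take the direct sum of the parallel pairs $\{a_i,b_{\pi(i)}\}$ and of $m-2r$ loops of category $1$ and weight $0$. There are $r+1$ non-dominated points. The differences of their consecutive weights are the numbers $r\pi(i)+i$, which determine $\pi$. For a uniformly random $\pi$, every correct decision tree thus has average depth at least $\log_2r!$.

If a loop $e$ is made parallel to $a_1$ instead, then the output changes. A test detects this modification only if the tested set contains $e$ and no other loop. Hence at least $m-2r$ tests are needed as well.
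\end{proof}

\subsection{Problems with Two Ordinal Objective Functions}

\citet{KSS21} also consider several ordinal objectives with fixed numbers of categories. There, a basis dominates another if it is at least as good in the sum objective and in every ordinal objective, and the outcomes differ. For unbounded $K$, our results cannot be extended to this setting. The proof hides a basis in a paving matroid, as \citet{DKS24} do for exact weight problems.

\begin{theorem}
For one sum objective and two ordinal objectives with $K$ categories each, no algorithm computes the non-dominated set with a number of independence tests that is polynomial in $m$, $K$ and the size of this set. This also holds for randomized algorithms with error probability at most $1/3$.
\end{theorem}
\begin{proof}
Let $K$ be even, $E\coloneqq[K]\times[K]$ and $r\coloneqq K^2/2$. The element $(i,j)$ has the categories $i$ and $j$ and the weight $2K-i-j$. For every $r$-set, the weight and the two heights sum to $2Kr$. Dominance would decrease this sum, so all bases of any rank $r$ matroid on $E$ are efficient. An outcome is determined by the row and column counts. Hence there are at most $(K+1)^{2K}$ outcomes, and one of them is shared by a family $\mathcal H$ of
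\[
 |\mathcal H|\geq\binom{K^2}{K^2/2}(K+1)^{-2K}=2^{K^2-\bigo(K\log K)}
\]
$r$-sets. We let $\mathcal H$ contain all $r$-sets with this outcome.

No two members of $\mathcal H$ differ by a single swap. Therefore, for every $\mathcal F\subseteq\mathcal H$, the smaller sets and the $r$-sets outside $\mathcal F$ are the independent sets of a paving matroid $\M_{\mathcal F}$ \citep{Oxley11}. For $H\in\mathcal H$, the matroids $\M_{\mathcal H}$ and $\M_{\mathcal H\setminus\{H\}}$ have different non-dominated sets, and they differ only in the independence of $H$. On input $\M_{\mathcal H}$, each $H$ must thus be tested with probability at least $1/3$. This requires $|\mathcal H|/3$ tests in expectation, while $m$, $K$ and the output size are $2^{\bigo(K\log K)}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a matroid with one sum objective and one ordinal objective, the expected amortized work per non-dominated point can be made independent of the size of the matroid and polynomial in the number of categories. With a factor $\log^2r$ per point, the enumeration becomes deterministic, has bounded delay, runs in polynomial space and includes both lexicographic variants. A second ordinal objective rules out output-polynomial oracle algorithms.

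The results are theoretical. The polynomials in $K$ have high degree and were not optimized, and the algorithms have not been tested numerically. It remains open whether the bound $K^{\bigo(1)}(r\log r+N)$ can be attained deterministically, and whether it holds for the lexicographic problems in terms of their own, possibly smaller, non-dominated sets.

\end{document}
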